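# DMC4Loops: Tiling Matches Every Order of a Reorderable Affine Loop Nest up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Data movement complexity (DMC) prices one execution order of a program on a whole memory hierarchy. This paper determines, up to constant factors, what the best order can achieve. It treats affine loop nests whose iterations can be reordered freely and fill a constant fraction of a box. The depth, the number of references, the array ranks and the subscript coefficients are bounded. The loop bounds are arbitrary.

There are three results. First, every order is matched by one hyperplane tiling, simultaneously at all cache sizes above a constant. Second, for a fixed loop body on a full box and a fixed number of caches, finitely many monomial inequalities describe all achievable miss counts. Finally, the minimum DMC is characterized. When cold misses are charged, it is within a logarithmic factor of $W+F^{3/2}$ for $W$ iterations and $F$ data. When they are not, it is given by an explicit minimization over nested ellipsoids. This last result assumes a full box with sides above a constant and one integer reference per array.

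## 1 Introduction

Most of the work in a neural network is done by loop nests such as matrix products, convolutions and tensor contractions. Their memory cost depends heavily on the order of their iterations. A nest with $W$ iterations has $W!$ orders, of which compilers examine a tiny family, the tilings.

Ding et al. [1] analyze transformers, convolution and FFT using *data movement complexity* (DMC), which charges each access the square root of its reuse distance. They argue that a program should be judged on the whole hierarchy at once, that the judgment should be symbolic, and that DMC should serve as an objective for optimization. Each of their formulas prices a given order. This leaves open what the optimum is and which orders must be searched to find it.

The theory of communication lower bounds answers these questions in part for a single cache. Tiling is optimal for affine subscripts when all loop bounds are large [5, 6], and for arbitrary bounds when each subscript is a single loop index [7]. A hierarchy adds a difficulty: one order must serve every cache, so the tile shapes cannot be chosen independently.

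This paper makes the following contributions, for the bounded, reorderable nests of Definition 2.1:

- **A normal form.** For every order there is a tiling whose LRU misses are at most a constant times that order's misses under optimal replacement. One tiling does this for all cache sizes above a constant, all row-aligned line sizes and all bounded loop bodies (Theorem 3.7).
- **Complete symbolic bounds.** For a fixed body on a full box and a fixed number of caches, finitely many monomial inequalities give all trade-offs among the caches (Theorem 3.8). To our knowledge this is new even for one cache.
- **The minimum DMC.** We bound it within a logarithmic factor when cold misses are charged (Theorem 3.9). We characterize it within a constant factor when they are not, under the additional assumptions of Section 3.5 (Theorem 3.13). As an application we find the optimal cost of the batched convolution of [1] on large images.

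The main tool is an entropy comparison that replaces nested partitions of the iterations, however irregular, by nested ellipsoids. A geometric lemma then turns the ellipsoids into a tiling without losing a factor at each level.

## 2 Background

**Definition 2.1 (Affine Loop Nest).** A nest has a set $\Omega\subseteq[N_1]\times\dots\times[N_d]$ of $W\ge2$ iterations and a *body* of $s$ references. Reference $j$ names an array. At iteration $x$ it accesses the datum
$$\phi_j(x)=\lfloor\psi_jx+\theta_j\rfloor\in\mathbb Z^{r_j}$$
of that array, where $\psi_j$ is a real matrix. The nest is *$a$-bounded* if $d$, $s$, $r_j$, $\|\psi_j\|$ and $N_1\cdots N_d/W$ are all at most $a$. A *schedule* is any ordering of $\Omega$.

All nests are $a$-bounded. Unless stated otherwise, the constants $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $a$.

The definition covers triangular domains, such as causal masks, and the subscript $\lfloor h/q\rfloor$ of grouped query attention. It also covers row-aligned cache lines of $B$ elements. Dividing the last row of $\psi_j$ and of $\theta_j$ by $B$ makes a datum a line and does not increase $a$.

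**Definition 2.2 (Tiling).** A *tiling* is a schedule that sorts the iterations lexicographically by a list of *keys* $\lfloor\ell\cdot x+o_\ell\rfloor$, where $\ell\in\mathbb R^d$ and $o_\ell\in\mathbb R$. Ties are broken arbitrarily.

This is the multilevel form of hyperplane tiling [12].

The *footprint* of a set of iterations is the number of distinct data it accesses. Let $F$ be the footprint of $\Omega$, and let $F_j=|\phi_j(\Omega)|$. A *window* is a set of consecutive iterations of a schedule. For a fully associative cache of $M$ data that starts empty, $\mathrm{LRU}_\sigma(M)$ and $\mathrm{OPT}_\sigma(M)$ count the misses of schedule $\sigma$ under LRU and under optimal replacement.

**Definition 2.3 (Data Movement Complexity).** The *reuse distance* $\rho$ of an access is the number of distinct data accessed since the previous access to the same datum, counting that datum. The access costs $\sqrt\rho$. The total cost is $\mathrm{DMC}(\sigma)$ if each first access costs $\sqrt F$, and $\mathrm{DMC}^\circ(\sigma)$ if each first access costs $1$.

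The first convention is the cold miss charge proposed in [1]. The second is that of [3]. It differs by $F$ from the sum over reuses alone, which is what most derivations in [1] compute.

*Ellipsoids.* For a positive semidefinite matrix $K$, let $E(K)$ be the image of the unit ball under $K^{1/2}$. For positive definite $K$, put
$$\|x\|_K=\sqrt{x^TK^{-1}x},\qquad v(K)=\sqrt{\det K},\qquad f_j(K)=\sqrt{\det(I+\psi_jK\psi_j^T)},\qquad f=\max_jf_j .$$
Here $v$ measures the work in a tile and $f$ its footprint:
$$A\subseteq y+C\,E(K)\quad\Longrightarrow\quad|\phi_j(A)|\lesssim f_j(K).\tag{1}$$
Indeed, the unit cubes at the points of $\phi_j(A)$ are disjoint and lie in a translate of $C'E(I+\psi_jK\psi_j^T)$.

Let $\Sigma=d\cdot\mathrm{diag}(N_i^2)$. Then $\Omega-\Omega\subseteq E(\Sigma)$ and $v(\Sigma)\asymp W$. Every random point $X$ of $\Omega$ satisfies $I+\mathrm{Cov}\,X\preceq\Sigma$. A *chain* is a sequence $I\preceq K_0\preceq\dots\preceq K_L$. It is *confined* if $K_L\preceq\Sigma$.

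Write two positive definite matrices as $K=RR^T$ and $K'=RDR^T$, with $D$ diagonal. Their weighted geometric mean is $K\#_tK'=RD^tR^T$ for $0\le t\le1$. It is monotone in $K$ and in $K'$ [20]. Along this path,
$$\log v\text{ is affine in }t,\qquad\log f_j\text{ is convex in }t.\tag{2}$$
The second claim holds because the Cauchy–Binet formula writes $f_j^2$ as a nonnegative combination of exponentials in $t$.

## 3 Data Movement Complexity Analyses

We first pass from schedules to ellipsoids and from ellipsoids to tilings. We then derive the miss curves and the two forms of DMC, and discuss the results.

### 3.1 From Schedules to Ellipsoids

*Entropy setup.* We write $H$ for discrete entropy, $h$ for differential entropy, and $\gamma(K)$ for the entropy of $N(0,K)$.

Let $V$ be a finitely valued vector plus an independent nondegenerate Gaussian, and let $T$ be discrete. The Fisher information matrix of $V$ given $T$, averaged over $T$, is $J(V|T)$. We use three standard facts; see [15, 16, 18].

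- **(F1)** $J(V)\succeq(\mathrm{Cov}\,V)^{-1}$. Conditioning on more does not decrease $J$, and adding independent noise does not increase it.
- **(F2)** If $AB=I$, then $J(AV|T)\preceq B^TJ(V|T)B$. The score of $AV$ is a conditional expectation of $B^T$ times the score of $V$.
- **(F3)** Let $V_t=\sqrt t\,V+\sqrt{1-t}\,G$, with $G\sim N(0,K)$ independent. De Bruijn's identity gives
$$\frac{d}{dt}h(V_t|T)=\frac1{2t}\,\mathrm{tr}\big(I-KJ(V_t|T)\big).$$

**Lemma 3.1 (Nested Gaussian Comparison).** *Let $X$ be a random point of $\Omega$. Let $T_0,\dots,T_L$ be functions of $X$, with each $T_{k+1}$ a function of $T_k$. Let $Z,Z'$ be independent standard Gaussians, and put $Y=X+Z$. There is a confined chain such that, for every $k$ and every real matrix $\psi$,*
$$h(Y|T_k)=\gamma(K_k),\qquad h(\psi Y+Z'|T_k)\ge\gamma(I+\psi K_k\psi^T).$$

*Proof.* Let $\mathcal P$ be the compact convex set of tuples $I\succeq P_0\succeq\dots\succeq P_L\succeq\Sigma^{-1}$. Given such a tuple, put $K_k=P_k^{-1}$ and
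$$Y_{k,t}=\sqrt t\,Y+\sqrt{1-t}\,G_k,\qquad J_{k,t}=J(Y_{k,t}|T_k),$$
where $G_k\sim N(0,K_k)$ is independent of everything else.

For each $t$, the tuple $(J_{k,t})_k$ lies in $\mathcal P$. Indeed, by (F1),
$$\Sigma^{-1}\preceq(\mathrm{Cov}\,Y_{k,t})^{-1}\preceq J_{k,t}\preceq J(Y_{k,t}|X)=\big(tI+(1-t)K_k\big)^{-1}\preceq I .$$
Passing from $k$ to $k+1$ adds noise of covariance $(1-t)(K_{k+1}-K_k)$ and conditions on less, so $J_{k+1,t}\preceq J_{k,t}$.

Fix $0<\epsilon<1$. Map $P$ to the average of $(J_{k,t})_k$ over $[\epsilon,1]$ with weight $dt/t$. This map is continuous, since the laws involved are finite Gaussian mixtures whose component covariances are at least $I$. Brouwer's theorem gives a fixed point, at which
$$\int_\epsilon^1(J_{k,t}-P_k)\,\frac{dt}t=0\qquad\text{for all }k.\tag{3}$$

Fix $k$ and omit it from the notation. By (F3) and (3),
$$h(Y|T)=h(Y_\epsilon|T).\tag{4}$$

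Next put $A=I+\psi K\psi^T$ and $V_t=\psi Y_t+Z'$. In law, $V_t$ is the interpolation of (F3) between $\psi Y+Z'$ and $N(0,A)$. The map $(y,z)\mapsto\psi y+z$ has the right inverse $u\mapsto(K\psi^TA^{-1}u,\,A^{-1}u)$. Hence (F2) gives
$$J(V_t|T)\preceq A^{-1}(\psi KJ_tK\psi^T+I)A^{-1}=A^{-1}+A^{-1}\psi K(J_t-P)K\psi^TA^{-1}.$$
By (F3),
$$\frac d{dt}h(V_t|T)\ge-\frac1{2t}\,\mathrm{tr}\big(A^{-1}\psi K(J_t-P)K\psi^T\big).$$
The right side is linear in $(J_t-P)/t$, so it integrates to zero by (3). Thus
$$h(\psi Y+Z'|T)\ge h(V_\epsilon|T).\tag{5}$$

Put $K^-=\epsilon I+(1-\epsilon)K$ and $K^+=\epsilon\Sigma+(1-\epsilon)K$. Conditioning on $X$ gives $h(Y_\epsilon|T)\ge\gamma(K^-)$ and $h(V_\epsilon|T)\ge\gamma(I+\psi K^-\psi^T)$. The maximum entropy bound gives $h(Y_\epsilon|T)\le\gamma(K^+)$.

Let $\epsilon\to0$ along a sequence for which the fixed points converge. The fixed points do not depend on $\psi$, so (4) and (5) give the lemma. ∎

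*Rounding.* Two estimates connect these entropies to counts.

- **(R1)** If $V$ is an integer vector and $\mathbb E|V-V'|^2\lesssim1$, then $H(V|V')\le H(V-\lfloor V'\rfloor)\lesssim1$.
- **(R2)** If $\mathbb E\|V-V'\|_S^2\lesssim1$ and $G\sim N(0,S)$ is independent of $(V,V',T)$, then $h(V+G|T)\le h(V'+G|T)+C$.

To see (R2), take an independent copy $G'$ of $G$. Then
$$h(V+G|T)+h(G')\le h(V+G,V'+G'|T)\le h(V'+G'|T)+h(V-V'+G-G'),$$
and the last term is at most $h(G')+C$ by the maximum entropy bound.

Now take nested partitions of $\Omega$ that become coarser as $k$ grows. Let $S_{kj}$ be the sum of $|\phi_j(A)|$ over the parts $A$ of level $k$. Let $X$ be uniform on a subset of $\Omega$ of size $\asymp W$, and let $T_k$ be the part containing $X$. The chain of Lemma 3.1 satisfies
$$\log v(K_k)=I(X;Y|T_k)\ge H(X|T_k)-C\ge\log W-H(T_k)-C'$$
by (R1). Applying (R2) to $\psi_jY+\theta_j$ and $\phi_j(X)$ gives
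$$\log f_j(K_k)\le h(\phi_j(X)+Z'|T_k)-h(Z')+C\le H(\phi_j(X)|T_k)+C .$$
The pair $(\phi_j(X),T_k)$ takes at most $S_{kj}$ values. Together with Jensen's inequality, this proves the following.

**Lemma 3.2 (Partitions to Ellipsoids).** *This confined chain does not depend on the body, and*
$$f_j(K_k)\lesssim\mathbb E\,|\phi_j(T_k)|,\qquad\frac{Wf_j(K_k)}{v(K_k)}\lesssim S_{kj}.$$

For the partition with one part, $K\preceq\Sigma$ and $v(K)\gtrsim v(\Sigma)$, so $\Sigma\preceq CK$. With (1) and the bound on $\log f_j$, we obtain
$$F_j\asymp f_j(\Sigma)\asymp e^{H(\phi_j(X))}.\tag{6}$$

### 3.2 From Ellipsoids to Tilings

*Choosing the keys.* The ellipsoids of a chain may rotate, and they may stop growing in some directions. If every level used its own grid, the boundaries of the higher levels could fragment the small tiles. The next lemma shares hyperplanes among levels to prevent this.

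**Lemma 3.3 (Shared Keys).** *Let $|\cdot|_0\le\dots\le|\cdot|_L$ be norms on a space of dimension at most $d$. One can assign to each level $k$ at most $d$ vectors, each with $|\ell|_k=1$, so that the list $\mathcal L_k$ of vectors of level at least $k$ satisfies:*

1. *Every $\ell$ with $|\ell|_k\le1$ is a linear combination of $\mathcal L_k$ whose coefficients have absolute sum at most $C$.*
2. $\sum_{\ell\in\mathcal L_k}|\ell|_k^{1/d}\le C$.

*Proof.* We induct on the dimension, keeping the exponent $1/d$ fixed. Dimension zero is trivial.

Put $b_1=L$. Let $b_{p+1}$ be the largest $k<b_p$ such that $|\cdot|_k\le\frac12|\cdot|_{b_p}$ everywhere. Phase $p$ consists of the levels $b_{p+1}<k\le b_p$, or of all remaining levels if $b_{p+1}$ does not exist.

Consider a phase with lowest level $b'$ and highest level $b$. Some vector $e$ has $|e|_b=1$ and $|e|_{b'}>\frac12$. By the Hahn–Banach theorem, there is a linear form $\chi$ with $\chi(e)=1$ and $|\chi(\ell)|\le2|\ell|_{b'}$. Assign $e$ to level $b$, and apply the induction hypothesis in $\ker\chi$ to the levels of this phase.

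If $k$ is in the phase and $|\ell|_k\le1$, then $\ell=\chi(\ell)e+\ell'$ with $|\chi(\ell)|\le2$, $\ell'\in\ker\chi$ and $|\ell'|_k\le3$. This proves property 1.

For property 2, let $k$ lie in phase $r$, and let $C'$ be the constant for the smaller dimension. Phase $r$ contributes at most $1+C'$. A phase $p<r$ contributes at most $1+C'$ in the norm of its own lowest level. The norm $|\cdot|_k$ is smaller than that norm by a factor of at least $2^{r-p-1}$. The contributions are therefore bounded by a geometric series. ∎

Given a chain, apply the lemma to $|\ell|_k=\sqrt{\ell^TK_k\ell}$. Use the resulting vectors as keys, with higher levels first. A *level-$k$ tile* is a nonempty class of iterations that agree on all keys in $\mathcal L_k$. Each tile is a window, and the tiles are nested. By property 1 and duality,
$$\|x-y\|_{K_k}\le C\quad\text{whenever }x,y\text{ lie in the same level-}k\text{ tile.}\tag{7}$$

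**Lemma 3.4 (Tile Count).** *For a confined chain and any offsets, there are $\lesssim W/v(K_k)$ tiles of level $k$, each with footprint $\lesssim f(K_k)$.*

*Proof.* The footprint bound follows from (1) and (7).

Fix $x_0\in\Omega$, and let $y$ be uniform in $x_0+2E(\Sigma)$. Every tile meets $y+E(K_k)$ with probability $\gtrsim v(K_k)/W$. It therefore suffices to show that this ellipsoid meets $O(1)$ tiles in expectation.

For $\ell\in\mathcal L_k$, let $n_\ell$ count the hyperplanes $\ell\cdot x+o_\ell\in\mathbb Z$ that meet the ellipsoid. Since $|\ell|_k\le1$, we have $n_\ell\le3$. Confinement gives $\ell^T\Sigma\ell\ge1$, so the fractional part of $\ell\cdot y$ has bounded density. Hence $\Pr(n_\ell>0)\lesssim|\ell|_k$. Minkowski's inequality gives
$$\Big\|\sum_\ell n_\ell\Big\|_{L^d}\lesssim\sum_\ell|\ell|_k^{1/d}\lesssim1 .$$
An arrangement of $n$ hyperplanes has $O((1+n)^d)$ faces, which completes the proof. ∎

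### 3.3 Miss Curves

*Upper bound.* If a tile fits in the cache, LRU misses each datum at most once during that tile. A constant factor in the required cache size can be removed by shrinking the tiles.

**Lemma 3.5 (Misses of a Tiling).** *There is a constant $M_0\ge a$ with the following property. For every confined chain and every $\Lambda\ge1$, some tiling $\tau$, independent of the body, satisfies*
$$\mathrm{LRU}_\tau(M)\le C_\Lambda\frac{Wf(K_k)}{v(K_k)}\qquad\text{whenever }M\ge M_0\text{ and }f(K_k)\le\Lambda M .$$

*Proof.* Tile with the confined chain $K_k'=(1-\alpha)I+\alpha K_k$, where $0<\alpha<1$. Then $v(K_k')\ge\alpha^{d/2}v(K_k)$ and $f(K_k')\le f(K_k)$. If $\mu_i$ are the eigenvalues of $\psi_jK_k\psi_j^T$, then
$$f_j(K_k')^2\lesssim\prod_i(1+\alpha\mu_i)\le1+\alpha f_j(K_k)^2 .$$
A level-$k$ tile thus has footprint at most $C(1+\sqrt\alpha\,\Lambda M)$. This is at most $M$ if $M_0\ge2C$ and $\sqrt\alpha=1/(2C\Lambda)$. Now apply Lemma 3.4. ∎

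*Lower bound.* Given a schedule $\sigma$, let $L=\lceil\log_2W\rceil$. At level $k$, cut $\sigma$ into windows of $2^k$ iterations, with the last possibly shorter. Let $S_k$ be the sum of their footprints, and put $u_k=2^kS_k/W$. Lemma 3.2, with $X$ uniform on $\Omega$, gives a chain with
$$f(K_k)\lesssim u_k,\qquad Wf(K_k)/v(K_k)\lesssim S_k .$$

For $M\ge s$, let $k(M)$ be the least $k$ with $u_k\ge4M$, or $L$ if there is none. Since $u_0\le s$ and $u_{k+1}\le2u_k$, we have $u_{k(M)}\le8M$.

Each window incurs at least its footprint minus $M$ misses, and there are at most $2W/2^k$ windows. If $u_k\ge4M$, it follows that $\mathrm{OPT}_\sigma(M)\ge S_k/2$. In the remaining case, $\mathrm{OPT}_\sigma(M)\ge F=S_L$. We have shown:

**Lemma 3.6 (Misses of Any Schedule).** *Every schedule $\sigma$ has a confined chain, independent of the body, such that for all $M\ge s$,*
$$f(K_{k(M)})\lesssim M,\qquad\frac{Wf(K_{k(M)})}{v(K_{k(M)})}\lesssim\mathrm{OPT}_\sigma(M),$$
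*where $k(M)$ is nondecreasing in $M$.*

The two lemmas combine to give the main theorem.

**Theorem 3.7 (Tiling Matches Every Schedule).** *For every schedule $\sigma$ of $\Omega$ there is a tiling $\tau$ with $O(\log W)$ keys such that, for every $a$-bounded body and every $M\ge M_0$,*
$$\mathrm{LRU}_\tau(M)\le C\cdot\mathrm{OPT}_\sigma(M).$$
*The constants $C$ and $M_0$ depend only on $a$.*

In particular, take any nonnegative weighted sum of miss counts at caches of size at least $M_0$. A tiling minimizes it within a constant factor, and this factor does not depend on the number of caches.

*Symbolic form.* Now fix a body and a number $L$ of caches, and let $\Omega$ be a full box. Collect the loop bounds, cache sizes and miss counts in a vector
$$z=(N_1,\dots,N_d,\ M_1,\dots,M_L,\ Q_1,\dots,Q_L),\qquad s\le M_1\le\dots\le M_L .$$
For an integer vector $u$, write $z^u=\prod_iz_i^{u_i}$. The constants in the next theorem may depend on the body and on $L$.

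**Theorem 3.8 (Complete Symbolic Bounds).** *There are a finite set $\mathcal U$ of integer vectors and a constant $\eta_0>0$ such that:*

1. *For every schedule $\sigma$, the counts $Q_i=\mathrm{OPT}_\sigma(M_i)$ satisfy $z^u\ge\eta_0$ for all $u\in\mathcal U$.*
2. *For every $\eta>0$ there is a constant $C_\eta$ as follows. If $z^u\ge\eta$ for all $u\in\mathcal U$ and $M_1\ge C_\eta$, then some tiling has $\mathrm{LRU}(M_i)\le C_\eta Q_i$ for all $i$.*

*If the matrices $\psi_j$ are rational, $\mathcal U$ is computable.*

*Proof.* Let $\mathcal S$ be the set of real vectors $z$ with all entries at least $1$ and $M_1\le\dots\le M_L$, for which some confined chain $K_1,\dots,K_L$ satisfies
$$f(K_i)\le f(I)M_i,\qquad Wf(K_i)/v(K_i)\le f(I)Q_i .$$
Here $W=\prod N_i$. This set is closed and semialgebraic, and it contains $(1,\dots,1)$. By (2) and the monotonicity of $\#_t$, its coordinatewise logarithm $\log\mathcal S$ is convex.

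Let $\Gamma$ be the set of limits of $y_n/t_n$ with $y_n\in\log\mathcal S$ and $t_n\to\infty$. For any semialgebraic set, this logarithmic limit set is a finite union of rational polyhedral cones ([21]; see also [22, Section 2]). Here it is also the recession cone of a closed convex set containing $0$. Therefore $\Gamma\subseteq\log\mathcal S$, and
$$\Gamma=\{y:\ u\cdot y\ge0\text{ for all }u\in\mathcal U\}$$
for some finite set $\mathcal U$ of integer vectors.

Each $z^u$ is bounded away from zero on $\mathcal S$. Otherwise, semialgebraic choice gives a semialgebraic curve $z(t)\in\mathcal S$ with $z(t)^u\le1/t$. Each coordinate is asymptotic to a constant times a power $t^{\nu_i}$. Then $\nu\in\Gamma$ and $u\cdot\nu\le-1$, a contradiction. Lemma 3.6 places $(N,CM,CQ)$ in $\mathcal S$, which proves part 1.

For part 2, Hoffman's bound [23] says that the distance to a fixed polyhedron is at most a constant times the largest violation of its inequalities. Hence some $z'\in\mathcal S$ agrees with $z$ up to constant factors. The chain for $z'$ is confined once we regard $\Omega$ as a subset of a box that is larger by a constant factor. Apply Lemma 3.5.

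The proof used only two properties of $\mathcal U$: the inequalities $z^u\ge1$ imply $z\in\mathcal S$, and each $z^u$ is bounded away from zero on $\mathcal S$. Both are first-order statements over the reals. We can enumerate finite sets $\mathcal U$ and test them by Tarski's procedure. ∎

For $L=1$, the optimal miss count at cache sizes above a constant is therefore, up to a constant factor, a maximum of finitely many monomials in $N_1,\dots,N_d,M$ with rational exponents.

### 3.4 DMC with Cold Misses

Summing the cost of each access over the cache sizes at which it misses gives
$$\mathrm{DMC}(\sigma)=sW+\sum_{M=1}^{F-1}\big(\sqrt{M+1}-\sqrt M\big)\,\mathrm{LRU}_\sigma(M).$$
The terms with $M<M_0$ total $O(W)$. By Theorem 3.7, some tiling therefore minimizes DMC within a constant factor. One explicit tiling comes close for every body.

**Theorem 3.9 (Minimum DMC).** *Every schedule has $\mathrm{DMC}\gtrsim W+F^{3/2}$. There is a tiling $\tau$, independent of the body, with*
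$$\mathrm{DMC}(\tau)\lesssim\big(W+F^{3/2}\big)\,\frac{\log W}{1+|\log(W/F^{3/2})|}.$$

*Proof.* For the lower bound, count the accesses and the cold misses.

For the upper bound, take $L=\lceil\log_2W\rceil$ and $K_k=\Sigma^{k/L}$. By (2) and (6), $v(K_k)\asymp W^{k/L}$ and $f(K_k)\lesssim F^{k/L}$.

By Lemma 3.4, the number of accesses that are the first to their datum in a level-$k$ tile is $\lesssim W^{1-k/L}F^{k/L}$. If such an access is not also the first in its level-$(k+1)$ tile, its reuse distance is $\lesssim F^{(k+1)/L}\lesssim F^{k/L}$. At level $L$ its cost is at most $\sqrt F$. An access that is not the first in its level-$0$ tile costs $O(1)$.

The total is $\lesssim\sum_{k=0}^LW^{1-k/L}(F^{3/2})^{k/L}$. Summing this geometric series gives the bound. ∎

The logarithm disappears whenever $W$ and $F^{3/2}$ differ by a fixed power of $W$. It is necessary for square matrix multiplication, where the lower bound $n^3/\sqrt M$ on misses [4] gives $n^3\log n$, in agreement with [10].

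### 3.5 DMC of Reuses

Cold misses can hide the effect of the schedule. Convolution on an $n\times n$ image pays $n^3$ for them, while its reuses may cost far less. For $\mathrm{DMC}^\circ$, a tiling must match the *excess* over the cold misses, which Theorem 3.7 does not guarantee.

*Setup.* Throughout this section we assume:

- $\Omega$ is a full box with all $N_i\ge N_0$, where $N_0$ is a sufficiently large constant depending on $a$;
- every $\psi_j$ and $\theta_j$ is integral;
- the $s$ references name different arrays.

Define $\Phi_j$ by $E(\Phi_j)=E(\Sigma)\cap\ker\psi_j$. The iterations that share a datum of array $j$ lie in a translate of $E(\Phi_j)$.

Tiles may now extend beyond the box. For $G\succeq I$, put $\bar G=2(G^{-1}+\Sigma^{-1})^{-1}$. Then $E(\bar G)$ is within a factor $\sqrt2$ of $E(G)\cap E(\Sigma)$. Define
$$\lambda_j(G)=\max_{u\in E(\Phi_j)}\|u\|_G,\qquad e_j(G)=\min\{1,\lambda_j(G)\}\,\frac{Wf_j(\bar G)}{v(\bar G)} .$$
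For a chain $I=G_0\preceq\dots\preceq G_L$, not necessarily confined, put $\bar G_{L+1}=\Sigma$ and
$$\Delta(G)=W+\sum_{k=0}^L\sqrt{f(\bar G_{k+1})}\;\sum_je_j(G_k).$$

Given nested windows, let $R_{kj}$ count the reuses of array $j$ whose two accesses lie in different windows of level $k$. Then $S_{kj}=F_j+R_{kj}$.

**Lemma 3.10 (Reuses of a Tiling).** *Each such chain has a tiling with $\mathrm{DMC}^\circ\lesssim\Delta(G)$.*

*Proof.* Use the keys of Lemma 3.3 with independent offsets uniform in $[0,1]$. For $\mu\lesssim1$, the expected number of level-$k$ tiles that meet a translate of $\mu E(G_k)$ is at most
$$\prod_{\ell\in\mathcal L_k}(1+2\mu|\ell|_k)\le1+C\mu .\tag{8}$$

The box is covered by $\lesssim W/v(\bar G_k)$ translates of $E(\bar G_k)$. By (1) and (7), each tile touches $\lesssim f_j(\bar G_k)$ data of array $j$. Hence
$$F_j\le\mathbb E\,S_{kj}\lesssim Wf_j(\bar G_k)/v(\bar G_k).\tag{9}$$
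If $\lambda_j(G_k)\le1$, applying (8) to each datum gives $\mathbb E\,R_{kj}\lesssim\lambda_j(G_k)F_j$. In all cases, then, $\mathbb E\,R_{kj}\lesssim e_j(G_k)$.

A reuse inside a level-$0$ tile costs $O(1)$. Any other reuse has distance $\lesssim f(\bar G_{k+1})$, where $k$ is the highest level that separates its two accesses. The expected cost is therefore $\lesssim\Delta(G)$. ∎

*Cutting a schedule.* For the converse, we need windows that seldom separate a short reuse.

**Lemma 3.11 (Random Cuts).** *Let $L=\max\{1,\lceil\log_2F\rceil\}$. Every schedule $\sigma$ has nested windows at levels $1,\dots,L$ such that those of level $k$ have footprint $\lesssim2^k$, and*
$$\sum_{k,j}2^{k/2}R_{kj}\lesssim\mathrm{DMC}^\circ(\sigma).$$

*Proof.* For each $k$, split $\sigma$ greedily into maximal runs of footprint at most $2^ks$. Every run except the last has footprint at least $2^{k-1}s$. In each such run, pick one of its data uniformly at random. Cut just before the first iteration of the run that touches this datum. The pieces between cuts lie within two runs, so their footprints are $\lesssim2^k$.

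The iterations spanned by a reuse of distance $\rho$ touch at most $\rho+2s$ data. If this is less than $2^{k-1}s$, they meet at most two runs. The reuse is therefore cut with probability $\lesssim\rho/2^k$.

Let level $k$ use the cuts made for every $k'\ge k$. It separates the reuse with probability $\lesssim\min\{1,\rho/2^k\}$. Since $\sum_k2^{k/2}\min\{1,\rho/2^k\}\lesssim\sqrt\rho$, some outcome has the required property. ∎

*Rarely separated arrays.* Fix these windows. Let $X$ be uniform on the central box $N_i/4<x_i\le3N_i/4$, and let $K_1,\dots,K_L$ be the chain of Lemma 3.2. Put $\epsilon_{kj}=(R_{kj}+1)/F_j$.

If only an $\epsilon$ fraction of an array is shared between windows, a walk can follow about $1/\epsilon$ reuses of that array before changing window. The next lemma shows that the ellipsoids reflect this.

**Lemma 3.12 (Long Directions).** *Fix $k$ and omit it from the notation. Let $\mathcal J=\{j:\epsilon_j\le1\}$. If $w=\sum_{j\in\mathcal J}w_j$, with $w_j\in\epsilon_j^{-1}E(\Phi_j)$ and $\|w\|_\Sigma\le2$, then $\|w\|_K\lesssim1$.*

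*Proof.* It suffices to prove the claim after multiplying $w$ and all $w_j$ by a small constant $\eta$. For $U$ independent of $(X,Z)$, define
$$\delta(U)=h(Y+U|T)-h(Y|T).$$
For independent $U$ and $U'$, data processing gives $\delta(U)\le\delta(U+U')\le\delta(U)+\delta(U')$ [19]. If $\mathrm{Cov}\,U\preceq C\Sigma$, then
$$\delta(U)\le h(Y+U)-h(Y)+H(T|Y+U)\le C+H(T|Y+U),\tag{10}$$
because $h(Y)\ge\log W-C$.

*Step 1: short moves.* Take independent $U_0\sim N(0,I)$ and $U_j\sim N(0,\Phi_j)$ for $j\in\mathcal J$. By (10) and (R1), $\delta(U_0)\lesssim1$.

The vector $Y+U_j$ determines $\psi_jY$. By (R1) and (6),
$$H(T|Y+U_j)\le C+H(T|\psi_jX)\le C+\log(F_j+R_j)-H(\psi_jX)\lesssim1 .$$
Thus $U=U_0+\sum_jU_j$ satisfies $\delta(U)\lesssim1$.

*Step 2: a path along $w$.* Let $n_j=\lceil1/\epsilon_j\rceil$. For $0\le i<n_j$, choose an integer point $g_{ji}\in\ker\psi_j$ within distance $O(1)$ of $(i/n_j)w_j$. Such points exist because $\psi_j$ is a bounded integer matrix. For $0\le t<1$, put
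$$p(t)=\sum_{j\in\mathcal J}g_{j,\lfloor n_jt\rfloor}.$$
As $t$ grows, $p(t)$ follows a path with at most $n_j$ steps in $\ker\psi_j$ for each $j$. Simultaneous steps are taken one at a time.

Every vertex of the path differs from some $tw$ by an element of $\eta\sum_jE(\Phi_j)$ plus a bounded vector. For small $\eta$ and large $N_0$, its $i$th coordinate therefore has absolute value at most $N_i/16$.

Let $\xi\sim N(0,1)$ be independent of the variables above. Put $t=\xi-\lfloor\xi\rfloor$ and $X'=X+p(t)$. As $q$ runs through the vertices, the points $X'-q$ form a path in $\Omega$. This path is determined by $X'$ and passes through $X$. Hence $H(T|X')$ is at most the expected number of its steps that change window.

A step in $\ker\psi_j$ changes window only if its datum in array $j$ is shared between windows. At most $R_j$ data are shared.

Each datum is touched by at most $3^dW/F_j$ iterations. To see this, translate the set of those iterations so that a fixed member lands on one representative iteration for each of the $F_j$ data. The translates are disjoint and lie in $\Omega+\Omega-\Omega$.

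Each point $X'-q$ takes any given value with probability $\lesssim1/W$. A step in $\ker\psi_j$ thus changes window with probability $\lesssim\epsilon_j$. It follows that $H(T|X')\lesssim\sum_jn_j\epsilon_j\lesssim1$. By (10) and (R1), $\delta(p(t))\lesssim1$.

*Step 3: comparison.* The difference $tw-p(t)$ is bounded in the norm of $\mathrm{Cov}(Z+U)=2I+\sum_{j\in\mathcal J}\Phi_j$. Using $H(\lfloor\xi\rfloor)\lesssim1$, then (R2), and then subadditivity, we obtain
$$\delta(\xi w+U_0)\le\delta(\xi w+U)\le C+\delta(tw+U)\le C'+\delta(p(t)+U)\lesssim1 .$$
Lemma 3.1 with $\psi=(I+ww^T)^{-1/2}$ gives
$$\delta(\xi w+U_0)\ge\gamma(K+I+ww^T)-\gamma(K)\ge\tfrac12\log\big(1+\|w\|_K^2\big).$$
The two bounds prove the lemma. ∎

**Theorem 3.13 (Minimum DMC of Reuses).** *Under the three assumptions of this section,*
$$\min_\sigma\mathrm{DMC}^\circ(\sigma)\asymp\inf_G\Delta(G).$$
*A tiling with $O(\log W)$ keys attains the minimum within a constant factor.*

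*Proof.* Lemma 3.10 gives one direction. For the other, start from any schedule $\sigma$. Put $G_0=I$ and
$$G_k=K_k+\sum_{j:\ \epsilon_{kj}\le1}\epsilon_{kj}^{-2}\,\Phi_j\qquad(1\le k\le L).$$
This is a chain, because $\epsilon_{kj}$ is nonincreasing in $k$.

Any point of $E(G_k)\cap E(\Sigma)$ is the sum of a point of $E(K_k)$ and a vector $w$ as in Lemma 3.12. Hence $K_k\preceq\bar G_k\preceq CK_k$.

By Lemma 3.2, $f(\bar G_k)\lesssim2^k$. By (6), this also holds for $k=L+1$. When $\epsilon_{kj}\le1$, we have $\lambda_j(G_k)\le\epsilon_{kj}$. Using Lemma 3.2 again,
$$e_j(G_k)\lesssim\min\{1,\epsilon_{kj}\}\,(F_j+R_{kj})\lesssim R_{kj}+1 .$$
The term $k=0$ of $\Delta(G)$ is $O(W)$. Lemma 3.11 now gives
$$\Delta(G)\lesssim W+\sum_{k,j}2^{k/2}(R_{kj}+1)\lesssim\mathrm{DMC}^\circ(\sigma).$$
The chain has $O(\log W)$ levels, so its tiling has $O(\log W)$ keys. ∎

### 3.6 Discussion

#### 3.6.1 Batched Convolution

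Ding et al. ask how many channels of a convolution should be processed together. The nest is
$$\mathrm{out}[i]\mathrel{+}=\mathrm{in}[b,\,i+r]\cdot\mathrm{ker}[b,\,r],\qquad i\in[n]^2,\quad r\in[\kappa]^2,\quad b\in[c].$$
For every batch size, their formula is at least $c\kappa^3n^2+c\kappa^{1.5}n^{2.5}$. Theorem 3.13 gives the optimum over all orders.

**Corollary 3.14 (Optimal Batched Convolution).** *If $\kappa,c\ge N_0$ and $n\ge\kappa\sqrt c$, then*
$$\min_\sigma\mathrm{DMC}^\circ(\sigma)\asymp n^2\Big(c\kappa^2+c\kappa\log c+\sqrt c\,\kappa\log\frac n\kappa\Big).$$

*Proof.* For the upper bound, use ellipsoids aligned with the coordinates $(i+r,\,r,\,b)$, and double $t$ from one level to the next. The table gives the semi-axes up to constants, with $\infty$ denoting a limit. Summing its last column gives the bound.

| Range of $t$ | Semi-axes | $f(\bar G)$ | Bound on $\sum_je_j$ | Term of $\Delta$ |
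|---|---|---|---|---|
| $[1,\kappa]$ | $(t,t,1)$ | $t^2$ | $W/t^2$ | $W/t$ |
| $[\kappa,\kappa\sqrt c]$ | $(t,\infty,t^2/\kappa^2)$ | $t^4/\kappa^2$ | $W/t^2$ | $c\kappa n^2$ |
| $[\kappa\sqrt c,n]$ | $(t,\infty,\infty)$ | $ct^2$ | $\kappa n^2/t+W/t^2$ | $\sqrt c\,(\kappa n^2+W/t)$ |

For the lower bound, let $e^*(M)$ be the infimum of $\sum_je_j(G)$ subject to $f(\bar G)\le M$. Every chain satisfies $\Delta\gtrsim W+\sum_M\sqrt M\,e^*(M)$, where $M$ runs over the powers of two in $[f(\bar I),f(\Sigma))$. We bound $e^*$ in two ranges, with $\eta$ a small constant.

First let $c\kappa^2\le M\le\eta cn^2$, and put $\epsilon=\kappa\sqrt{c/M}$. Suppose that $\sum_je_j\le\eta\epsilon n^2$. By (9), $\lambda_{\rm out},\lambda_{\rm in}\lesssim\eta\epsilon$. Up to constants, $E(G)$ then contains a box with sides $\kappa/(\eta\epsilon)$ in $i$, $\kappa$ in $r$ and $c$ in $b$. Thus $f_{\rm in}(\bar G)\gtrsim\min\{cn^2,M/\eta^2\}$, which exceeds $M$ for small $\eta$. We conclude that $\sqrt M\,e^*(M)\gtrsim\sqrt c\,\kappa n^2$.

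Next let $\kappa^2\le M\le\eta c^2\kappa^2$. Fischer's determinant inequality gives $v\le f_{\rm out}f_{\rm ker}$ and $v\lesssim\kappa^2f_{\rm in}$ at $\bar G$. Multiplying them shows that, for $j=\mathrm{out}$ or $j=\mathrm{ker}$,
$$Wf_j/v\gtrsim c\kappa n^2/\sqrt M\ge F_j/\sqrt\eta .$$
The ratio $v/f_j$ is comparable to the volume of $E(\bar G)\cap\ker\psi_j$. If $\lambda_j\le1$, this section contains $E(\Phi_j)$, which would give $Wf_j/v\lesssim F_j$. Hence $\lambda_j>1$, and $\sqrt M\,e^*(M)\gtrsim c\kappa n^2$.

The two ranges contain $2\log_2(n/\kappa)-O(1)$ and $2\log_2c-O(1)$ powers of two. The term $W$ absorbs the missing constants. ∎

In this schedule the batch size changes with the scale. An input tile of width $t\ge\kappa$ takes about $(t/\kappa)^2$ channels, until it has them all.

#### 3.6.2 Scope

The lower bounds apply to every order, so they remain valid for nests with dependences. The tilings are guaranteed to be legal only when the iterations can be reordered freely, as in sums of products with reassociation allowed.

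The comparison keeps the iterations and the data layout fixed. It does not cover a change of algorithm, such as Strassen's method or convolution by FFT. The constants grow with $a$, and we do not claim an efficient algorithm for finding the best chain.

## 4 Related Work

Hong and Kung [4] introduced the partition argument used in Lemma 3.6. Christ et al. [5] extended it to affine nests through Brascamp–Lieb inequalities, and Demmel and Rusciano [6] attained those bounds when the loop bounds are large. Arbitrary loop bounds were handled for convolution by Demmel and Dinh [8], and for subscripts that select loop indices by Dinh and Demmel [7]. Olivry et al. [9] derive parametric lower bounds automatically. These results concern one cache size at a time. Theorems 3.7 and 3.8 give matching bounds for general affine subscripts, arbitrary loop bounds and several caches together.

Aggarwal et al. [10] studied memories in which address $x$ costs $x^\alpha$, a model close to DMC when $\alpha=\frac12$. Frigo et al. [11] gave algorithms for particular problems that are optimal at all cache sizes. Bilardi and Peserico [13] showed that, for general computations, the best schedule can depend on the hierarchy. Theorem 3.7 accordingly matches each schedule separately. Earlier DMC analyses [1, 2] and the AutoLALA tool [3] evaluate given programs.

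With one level, Lemma 3.1 is a form of Gaussian extremality in the Brascamp–Lieb inequality [14, 15]. Stating such inequalities as Gaussian comparisons follows Zamir and Feder [16] and Aras and Courtade [17]. Interpolating toward a Gaussian while tracking Fisher information is an established method [15, 18], and Xu et al. [24] use it for nested side information. What we add is the fixed point (3), which gives one nested chain for all levels and all linear maps. The geodesic convexity in (2) is also known from that literature [17].

## 5 Summary

For bounded, reorderable affine loop nests, restricting the search to hyperplane tilings loses only a constant factor, simultaneously at all cache sizes above a constant. Chains of nested ellipsoids describe the achievable miss curves. They yield complete symbolic bounds for a fixed number of caches and determine the minimum DMC within a logarithmic factor. Under the assumptions of Section 3.5, they determine the minimum DMC of reuses within a constant factor.
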